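# Clustering Partially Observed Graphs: Finding the Optimum Is Easier than Certifying It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study disagreement minimization in the planted partition model with clusters of size $K$, observation probability $p_0$ and error probability $\tau$. When a convex relaxation of this problem succeeds, it both finds a clustering and proves it optimal. We determine when *any* semidefinite relaxation can do so, and how large it must be.

Two cluster sizes govern the answer: a statistical scale $K_0$ and a spectral scale $K_1=\sqrt{n\tau/p_0}/(1-2\tau)$. Above both, and above $\log n$, the basic relaxation succeeds. For $K_0\lesssim K\le n^{-\epsilon}K_1$ we construct a successful relaxation of size $n^{O(1+K_0)}$. We prove unconditionally that this exponent is optimal up to a constant factor whenever $K_0\le n^{\epsilon/8}$, and that stretched-exponential size is needed otherwise.

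It follows that missing observations separate finding from certifying. Let $\tau=n^{-a}$ and let a constant fraction of the pairs be missing. The optimal clustering can then be found in polynomial time for $K$ of order $\log n$, yet every polynomial-size relaxation needs $K\ge n^{(1-a)/2-o(1)}$. The gap disappears if all pairs are observed or if the cluster size is known. For $a<1/2$, the planted clique conjecture implies a polynomial gap for all efficient algorithms that never return a suboptimal clustering.

## 1. Introduction

In a partially observed graph, each pair of nodes is marked as an edge, as a non-edge, or as unobserved. The clustering task is to find a partition of the nodes, with any number of parts, that contradicts as few marks as possible. Chen, Jalali, Sanghavi and Xu (2014) gave a convex program for this task. It needs no information about the number of clusters. It is also *certifying*: it may report failure, but any clustering it returns is optimal. In the planted partition model it succeeds when

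$$p_0(1-2\tau)^2\ge C\,\frac{n\log^2 n}{K^2}.\tag{1}$$

They proved that (1) is nearly necessary for a bounded number of clusters. They left open whether the tradeoff is tight for smaller clusters, and whether a relaxation with more constraints can do better.

We answer these questions for all semidefinite relaxations at once. If $\tau$ is bounded below, no polynomial-size relaxation improves (1) by a polynomial factor. If $\tau$ is small, the right side of (1) can be multiplied by $\tau$. No further polynomial improvement is possible unless both $\tau$ and the fraction of missing pairs are polynomially small.

For small $\tau$, this limit is far above the point where clustering becomes easy. Take $p_0=0.99$ and $\tau=n^{-1/2}$. Counting common neighbors finds the optimal clustering when $K\ge C\log n$. No polynomial-size relaxation can confirm that answer when $K=n^{0.24}$. Table 1 shows that the gap arises only when missing observations and unrestricted cluster sizes occur together.

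| Task | $p_0=1$ | fixed $p_0<1$ |
|---|---|---|
| Find the optimal clustering | $O(1)$ | $O(\log n)$ |
| Certify it among clusterings with parts of size at most $2K$ | $O(1)$ | $O(\log n)$ |
| Certify it among all clusterings by a semidefinite relaxation | $O(1)$ | $n^{(1-a)/2\pm o(1)}$ |

*Table 1: Cluster size from which polynomial time or size suffices, for $\tau=n^{-a}$ with $0<a<1$ fixed.*

### 1.1 Our Approach

A certificate has to exclude every competing clustering. We build a competitor by moving slightly fewer than $\sqrt n$ nodes into one new cluster, which we call a *decoy*. Inside the decoy we change the law of the observations so that edges outnumber non-edges. When $\tau$ is small, this mainly means replacing non-edges by unobserved pairs, which the objective does not penalize.

Functions that involve few nodes at a time barely notice the change. We show that a certificate from a small relaxation, restricted to a random set of nodes, is very close to such a function. Hence it cannot exclude the decoy. An algorithm that only has to find the planted clusters is free to ignore decoys.

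For the matching upper bound, we show that any competing cluster can be tested through a sample of $O(1+K_0)$ of its nodes. The error of the test is proportional to the distance from the planted clustering, which makes the resulting relaxation exact.

### 1.2 Related Work

#### 1.2.1 Correlation Clustering

The objective is due to Bansal, Blum and Chawla (2004), and the basic program below is that of Swamy (2004). Mathieu and Schudy (2010) add triangle inequalities and analyze fully observed noisy instances. Makarychev, Makarychev and Vijayaraghavan (2015) give approximation guarantees under partial observation. Our larger program combines Sherali–Adams constraints with variables indexed by cluster size, a device used by Cohen-Addad, Lee, Li and Newman (2023).

#### 1.2.2 Planted Partition Model

Chen and Xu (2016) and Hajek, Wu and Xu (2016) establish a spectral barrier for particular programs that know the cluster size. Up to a constant, $K_1$ is the Kesten–Stigum threshold. Chin, Mossel, Sohn and Wein (2025) and Carpentier, Giraud and Verzelen (2025) show that efficient recovery can go below this threshold when there are more than $\sqrt n$ clusters. Theorem 4(i) is an elementary case of that phenomenon. What is new is that relaxations of disagreement minimization cannot follow, and that missing observations are the cause.

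#### 1.2.3 Lower Bounds for Certification

Hiding a good solution in a random instance is a standard way to obstruct certification; see Bandeira et al. (2021) and Bresler and Jiang (2023). Truncating its likelihood ratio is the pseudo-calibration method of Barak et al. (2019). Brown-Cohen and Raghavendra (2020) applied that method to general linear programs for random constraint satisfaction.

Lee, Raghavendra and Steurer (2015) introduced low-degree approximation and random restriction as tools against general semidefinite programs. Exponential bounds were recently obtained by Kothari and Lin (2026) and in arXiv:2612.35578. The latter paper proves that, after noise, a positive semidefinite function on the cube is close to a positive semidefinite polynomial of low degree. Our Lemma 11 is of the same type, and also works in several rounds. We need a version based on discarding nodes, because entrywise noise would put non-edges back into the decoy. We prove it in full.

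## 2. Main Results

The data form a symmetric $n\times n$ matrix $W$ with zero diagonal. Its entries are $1$ for an edge, $-1$ for a non-edge and $0$ for an unobserved pair. A clustering is encoded by the 0/1 matrix $Y$ with $Y_{ij}=1$ when $i$ and $j$ share a cluster. Its number of disagreements is the number of observed edges minus

$$f_W(Y)=\sum_{i<j}W_{ij}Y_{ij}.$$

An optimal clustering therefore maximizes $f_W$. The letters $c,C$ denote positive absolute constants, and "with high probability" means with probability $1-o(1)$.

### 2.1 Algorithms

The *basic program* is

$$\max f_W(Y)\quad\text{s.t.}\quad Y\succeq0,\quad Y_{ij}\ge0,\quad Y_{ii}=1.\tag{2}$$

For $t\ge2$, the *level-$t$ program* has further variables. For each $s\in\{1,\dots,n\}$ there is a linear functional $\Phi_s$ on the functions of $x\in\{0,1\}^n$ of degree at most $2t$. We add the following constraints to (2):

- $\Phi_s[g]\ge0$ if $g\ge0$ depends on at most $2t$ coordinates;
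- $\Phi_s[(\sum_ix_i-s)g]=0$ if $g$ has degree less than $2t$;
- $Y_{ij}=\sum_s\Phi_s[x_ix_j]$ for all $i,j$.

These amount to $n^{O(t)}$ linear constraints. Every clustering is feasible: let $\Phi_s[g]$ be the sum of $g(\mathbf 1_S)$ over its clusters $S$ of size $s$.

We compare these programs with a procedure that gives no certificate.

> **Algorithm 1** (parameter $t$). For every set of $t$ nodes, count the nodes joined to all of them by observed edges. For each $h=1,\dots,n$, link two nodes if they belong to a $t$-set whose count is at least $h$, and take the connected components as clusters. Return the best of these $n$ clusterings.

### 2.2 Performance Analysis

**Definition 1 (Model).** The planted clustering $Y^*$ has $n/K\ge2$ clusters of size $K$. Let $0<p_0\le1$ and $0<\tau<1/2$, and put

$$\alpha=p_0(1-\tau),\qquad\beta=p_0\tau,\qquad\mu=\alpha-\beta.$$

The entries $W_{ij}$, $i<j$, are independent. An *inner* pair, which lies inside a cluster, equals $1$ with probability $\alpha$ and $-1$ with probability $\beta$. For the remaining *cross* pairs, these two probabilities are exchanged.

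Define

$$J=-\log\big(1-p_0+2\sqrt{\alpha\beta}\big),\qquad K_0=\frac{\log n}{J},\qquad K_1=\frac{\sqrt{n\beta}}{\mu}.$$

Here $J$ is the Chernoff information between an inner and a cross entry. Since $1-e^{-J}=(\sqrt\alpha-\sqrt\beta)^2$,

$$\tfrac12\min\{J,1\}\le1-e^{-J}\le\mu^2/p_0\le2J.\tag{3}$$

So $J$ is of order $p_0(1-2\tau)^2$ as long as it is bounded. Also, $K_0=O(1)$ exactly when $1-p_0$ and $\tau$ are both $n^{-\Omega(1)}$.

**Theorem 2.** If $K\ge C\max\{K_0,K_1,\log n\}$, then with high probability $Y^*$ is the unique optimum of (2).

**Theorem 3.** If $C(1+K_0)\le t\le K$, then with high probability every optimum of the level-$t$ program has $Y=Y^*$. In particular, if $K\ge C(1+K_0)$, then with high probability $Y^*$ is the unique optimal clustering.

**Theorem 4.** Each of the following holds with high probability.

(i) Fix $t\ge2$. If $\tau\le n^{-1/t}$ and $Kp_0^t\ge C_t\log n$, then Algorithm 1 returns $Y^*$, and $Y^*$ is the unique optimal clustering.

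(ii) Fix $p_0$ and $0<a<1$. There are constants $t$ and $C'$ such that, if $\tau\le n^{-a}$ and $K\ge C'\log n$, then every optimum of the level-$t$ program with the extra constraints $\Phi_s=0$ for $s>2K$ has $Y=Y^*$.

### 2.3 Lower Bounds

We use the extended formulation model (Lee et al., 2015).

**Definition 5 (Relaxation).** A *semidefinite relaxation of size $N$* consists of:

- a set $\mathcal S$, the intersection of an affine subspace with the cone of $N\times N$ positive semidefinite matrices;
- a point $Z^Y\in\mathcal S$ for every clustering $Y$;
- for every $W$, an affine function $\ell_W$ with $\ell_W(Z^Y)=f_W(Y)$ for all $Y$.

It *succeeds* on $W$ if $\sup_{\mathcal S}\ell_W=f_W(Y^*)$.

The set $\mathcal S$ may depend on the model parameters, and even on $Y^*$, but not on $W$. A linear inequality adds one to the size. The definition covers the basic and level-$t$ programs, triangle inequalities, and the sum-of-squares hierarchy.

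It also covers the program of Chen et al. (2014), with any data-dependent choice of their weight $\lambda$. At a clustering, their objective is $n$ plus $2\lambda$ times the number of disagreements. Once epigraph variables are introduced for $|Y_{ij}|$, $|1-Y_{ij}|$ and $\|Y\|_*$, the data and $\lambda$ appear only in the objective.

The following is our main theorem.

**Theorem 6.** Suppose $K\ge2$, $KJ\ge2$ and $\Gamma:=K_1/K\ge C$. Every semidefinite relaxation that succeeds with probability at least $1/2$ has size $N$ with

$$\log N\ \ge\ c\,\frac{\log^2\Gamma}{J+\Gamma^{-1/8}}-2\log n.$$

Theorems 2, 3 and 6 immediately give a classification.

**Corollary 7.** Fix $\epsilon>0$, let $n$ be large and let $K\ge C(1+K_0)$. Let $N^*$ be the least size of a relaxation that succeeds with probability at least $1/2$. If $K\ge C\max\{K_1,\log n\}$, then $N^*=O(n^2)$. If $K\le n^{-\epsilon}K_1$, then

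$$n^{\,c\epsilon^2\min\{K_0,\,n^{\epsilon/8}\}-2}\ \le\ N^*\ \le\ n^{\,C(1+K_0)}.$$

We comment on three consequences.

- *The tradeoff.* The inequality $K\ge K_1$ reads $p_0(1-2\tau)^2\ge\tau n/K^2$. Whenever $K_0\to\infty$, polynomial-size relaxations need this condition up to a factor $n^{o(1)}$. If $J\le1/\log n$, Theorem 6 is superpolynomial already for $\Gamma\ge\log^8n$, so only logarithmic factors remain.
- *Missing observations.* Let $\tau=n^{-a}$. For $p_0=1$, polynomial size suffices for clusters of constant size. Removing only a $1/\log n$ fraction of the pairs makes $K_0$ unbounded, and the threshold jumps to $n^{(1-a)/2\pm o(1)}$.
- *Size of the gap.* Take $p_0=n^{-1/10}$, $\tau=n^{-1/2}$ and $K=n^{1/4}$. Algorithm 1 with $t=2$ finds the optimum, while every successful relaxation has size $\exp(n^{\Omega(1)})$.

A gap remains for algorithms of any kind. Call an algorithm *certifying* if, on every input, it either reports failure or returns an optimal clustering. The *planted clique conjecture* states that, for fixed $q\in(0,1)$ and $\epsilon>0$, every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(n,q)$ from $G(n,q)$ with a clique planted on $\lceil n^{1/2-\epsilon}\rceil$ random nodes.

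**Theorem 8.** Assume the planted clique conjecture, and fix $\epsilon>0$ and $q\in(0,1)$. Let $Y^*$ be uniformly random, and let the parameters be efficiently computable from $n$ and satisfy

$$p_0\ge q,\qquad1-\alpha\ge q,\qquad C(1+K_0)\le K\le n^{-\epsilon}\sqrt\tau\,K_1.$$

Then no polynomial-time certifying algorithm returns a clustering with probability at least $1/2$.

For fixed $p_0<1$ and $\tau=n^{-a}$, this covers all $K$ from order $\log n$ up to $n^{1/2-a-\epsilon}$. By Theorem 4, the optimum is easy to find in that range.

## 3. Proofs

We prove the upper bounds first and then Theorem 6. Two technical lemmas are in Appendix A, and Theorem 8 is proved in Appendix B.

### 3.1 Proofs of Theorems 2–4

#### 3.1.1 Preliminaries

Write $i\sim j$ if $i$ and $j$ lie in the same planted cluster, allowing $i=j$. Let $\Pi=I-Y^*/K$, the projection onto vectors that sum to zero on each cluster. For $Y$ feasible in (2), sum over ordered pairs to define

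$$z=\sum_{i\sim j}(1-Y_{ij})=K\operatorname{tr}(\Pi Y\Pi),\qquad y=\sum_{i\not\sim j}Y_{ij}.$$

Both are nonnegative, and both vanish only at $Y^*$.

A *cross matrix* is a symmetric matrix that vanishes wherever $i\sim j$. Let $W^\times$ be the cross part of $W$. If $M$ is a cross matrix, so is $\overline M=M-\Pi M\Pi$. Within the block formed by two clusters, $\overline M_{ij}$ is the average of row $i$, plus the average of column $j$, minus the average of the block. Call $M$ *$t$-flat* if

$$w^\top Mw\le\frac{\mu t}{20}\|w\|_0\quad\text{for all }w\in\{0,\pm1\}^n\text{ with }\Pi w=w\text{ and }\|w\|_0\le2t.$$

If $K\ge C(1+K_0)$, Lemma 10 shows that the following hold with high probability.

- **(E1)** $\sum_{i\sim j}W_{ij}(1-Y_{ij})\ge\mu z/2$ for every feasible $Y$.
- **(E2)** $\overline{W^\times}\le-0.7\mu$ on all cross pairs.
- **(E3)** For a given $t\ge C(1+K_0)$, the matrix $W^\times$ is $t$-flat.

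By (E1) and $Y_{ij}\ge0$, every cross matrix with $M\ge W^\times$ entrywise satisfies

$$2f_W(Y)-2f_W(Y^*)\le-\frac\mu2z+\langle M,\Pi Y\Pi\rangle+\langle\overline M,Y\rangle.\tag{4}$$

It suffices to show that an optimal $Y$ has $z=0$. In that case $\Pi Y\Pi=0$, so (4) with $M=W^\times$ and (E2) force $y=0$.

#### 3.1.2 Proof of Theorem 2

We have $\langle M,\Pi Y\Pi\rangle\le\|\Pi M\Pi\|\,z/K$. By (4), it is enough to find $M\ge W^\times$ with $\overline M\le0$ and $\|\Pi M\Pi\|\le K\mu/4$. The hypothesis and (3) make $K\mu$ at least a large multiple of $\sqrt{n\beta}+\log n$.

We use a bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Suppose a symmetric $n\times n$ matrix has independent centered entries bounded by $2$, and the variances in each row sum to at most $v$. Then its norm is $O(\sqrt v+\sqrt{\log n})$ with probability at least $1-1/n$.

If $\tau\ge1/100$, take $M=W^\times$. Then $\overline M\le0$ by (E2). Since $\Pi(\mathbb EM)\Pi=0$, the bound applies with $v=np_0\le100n\beta$.

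Now let $\tau<1/100$. On cross pairs, generate the data as $W_e=A^+_e-(1-A^+_e)A^-_e$. Here $A_e^+$ and $A_e^-$ are independent Bernoulli variables with means $\beta$ and $\alpha'=\alpha/(1-\beta)$. By Chernoff bounds, with high probability:

- in every block, the row and column averages of $A^-$ lie in $[0.9\alpha',1.1\alpha']$;
- those of $A^+$ are at most $\alpha'/16$;
- the maximum degree of $A^+$ is $O(n\beta+\log n)$.

For a cross pair $(i,j)$, let $a_i$, $a'_j$ and $\bar a$ be the row, column and block averages of $A^+$ in its block. Set

$$\omega_{ij}=\frac{3a_i+3a_j'+10\bar a}{\alpha'}\in[0,1],\qquad M=2A^+-\omega\circ A^-,\tag{5}$$

where $\circ$ is the entrywise product. Then $M\ge W^\times$. Moreover,

$$\overline{(\omega\circ A^-)}_{ij}\ge0.9(3a_i+10\bar a)+0.9(3a'_j+10\bar a)-1.1\cdot16\bar a\ge2(a_i+a_j'-\bar a),$$

so $\overline M\le0$.

Each block of $\omega$ is a function of the row plus a function of the column, so $\Pi\omega\Pi=0$. Hence $\|\Pi M\Pi\|$ is at most the sum of the norms of the cross matrices $2(A^+-\beta)$ and $\omega\circ(A^--\alpha')$. Given $A^+$, the variances in a row of the second matrix sum to at most $\alpha'\sum_j\omega_{ij}$. This is at most $16$ times the maximum degree of $A^+$. Both norms are therefore $O(\sqrt{n\beta}+\sqrt{\log n})$. ∎

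#### 3.1.3 Proof of Theorem 3

Put $z_s=\Phi_s[\sum_{i\sim j}x_i(1-x_j)]$ and $y_s=\Phi_s[\sum_{i\not\sim j}x_ix_j]$. These are nonnegative and sum over $s$ to $z$ and $y$.

**Lemma 9 (Sampling).** Let $2\le t\le K$ and let $M$ be a $t$-flat cross matrix. At any feasible point of the level-$t$ program, the quantity $q_s=\Phi_s[(\Pi x)^\top M(\Pi x)]$ is at most $0.4\mu z_s$ if $s\le2K$, and at most $0.4\mu y_s$ if $s>2K$.

*Proof.* Let $\sigma$ permute each planted cluster uniformly and independently. Put $\xi_i=(1-x_{\sigma(i)})(\mathbf e_i-\mathbf e_{\sigma(i)})$, where the $\mathbf e_i$ are the standard basis vectors. By antisymmetry,

$$\sum_ix_i\,\mathbb E_\sigma\xi_i=\frac1K\sum_{i\sim j}x_i(1-x_j)(\mathbf e_i-\mathbf e_j)=\frac1K\sum_{i\sim j}x_i(\mathbf e_i-\mathbf e_j)=\Pi x.$$

If $i\sim j$, then $\xi_i$ and $\xi_j$ are supported on one cluster, where $M$ vanishes. Otherwise they are independent. Therefore

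$$q_s=\mathbb E_\sigma\Phi_s\Big[\sum_{i\ne j}x_ix_j\,\xi_i^\top M\xi_j\Big].$$

For $s=1$, the constraints force $\Phi_1[x_ix_j]=0$ for $i\ne j$, and then $q_1=0$ by positivity.

Let $s\ge2$ and $m=\min\{s,t\}$. For a set $T$ of $m$ nodes, write $x_T=\prod_{i\in T}x_i$. When $x_T=1$, the vector $w=\sum_{i\in T}\xi_i$ lies in $\{0,\pm1\}^n$. It satisfies $\Pi w=w$ and $\|w\|_0=2\sum_{i\in T}(1-x_{\sigma(i)})\le2t$. So

$$x_T\Big(\frac{\mu t}{10}\sum_{i\in T}(1-x_{\sigma(i)})-\sum_{i\ne j\in T}\xi_i^\top M\xi_j\Big)$$

is a nonnegative function of at most $2t$ coordinates.

Apply $\Phi_s$, sum over $T$ and average over $\sigma$. For $|U|\le2$ and $\deg g\le2$, repeated use of the size constraint gives

$$\sum_{T\supseteq U,\ |T|=m}\Phi_s[x_Tg]=\binom{s-|U|}{m-|U|}\Phi_s[x_Ug].$$

We obtain

$$q_s\le\frac{\mu t}{10}\cdot\frac{s-1}{m-1}\cdot\frac{z_s}K\le\frac\mu{10}\cdot\frac{\max\{t,2s\}}K\,z_s.$$

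This settles the case $s\le2K$. For $s>2K$, let $\nu=\Phi_s[\sum_ix_i]$. Then $z_s\le K\nu$ and $y_s=(s-K)\nu+z_s\ge s\nu/2$. Hence $2sz_s/K\le4y_s$. ∎

Apply the lemma to $M=W^\times$, using (E3). Since $\sum_sq_s=\langle M,\Pi Y\Pi\rangle$, inequality (4) and (E2) give

$$2f_W(Y)-2f_W(Y^*)\le-0.1\mu(z+y).$$

This proves Theorem 3. ∎

#### 3.1.4 Proof of Theorem 4

In both parts, $J\ge p_0/2$ for large $n$. So $K\ge C(1+K_0)$, and (E1) and (E2) hold with high probability.

(i) The count of a $t$-set is a sum of independent indicators. If the set lies inside a cluster, the mean is at least $(K-t)\alpha^t\ge0.9K\alpha^t$. For any other set, the mean is at most $tK\alpha^{t-1}\beta+n\beta^t\le K\alpha^t/4$. By Chernoff bounds, the threshold $h=\lceil K\alpha^t/2\rceil$ separates the two kinds of sets, except with probability $n^te^{-cK\alpha^t}=o(1)$. Thus $Y^*$ is one of the candidates, and by Theorem 3 it is the unique optimum.

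(ii) Take $t=\lceil640/(ap_0)\rceil$ and the matrix $M$ of (5). For $C'$ large, a Chernoff bound on the averages of $A^+$ gives $\max\omega_{ij}\le\mu/80$ with high probability. The probability that some set of $b\le2t$ nodes spans more than $2b/a$ edges of $A^+$ is at most $\sum_{b=1}^{2t}n^b2^{b^2}n^{-2b}=o(1)$. Hence, for $\|w\|_0=b\le2t$,

$$w^\top Mw\le\frac{8b}a+\frac{\mu b^2}{80}\le\frac{\mu tb}{20},$$

where we used $\mu\ge p_0/2$. So $M$ is $t$-flat. Only $s\le2K$ contributes, and $\overline M\le0$. Lemma 9 therefore bounds the right side of (4) by $-0.1\mu z$. ∎

### 3.2 Proof of Theorem 6

#### 3.2.1 Proof Outline and Preliminaries

Step 1 turns a relaxation into a bounded family of dual certificates. Step 2 defines the decoy and a signed average $\Xi$ of its gain over $Y^*$. Step 3 shows that $\Xi\ge1$. Step 4 shows that $\Xi$ is tiny unless $N$ is large.

Set

$$\zeta=\Gamma^{-1/8},\qquad d=\Big\lfloor\frac{\log(1/\zeta)}{2(J+\zeta)}\Big\rfloor,\qquad\theta=\zeta\sqrt\beta,\qquad\pi=\frac{\zeta^6}{\sqrt n}.$$

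By hypothesis, $\zeta$ is below a small absolute constant. From (3) we get $K\mu^2\ge p_0$. Thus

$$Kp_0\le(K\mu)^2,\qquad1\le K\mu=\zeta^8\sqrt{n\beta}=\zeta\,n\pi\theta.\tag{6}$$

In particular $\zeta\ge n^{-1/16}$, so $n$ is large. We will prove

$$24\,N^4n^2\zeta^{d/16}\ge1.\tag{7}$$

Taking logarithms gives the theorem with $c=2^{-13}$. Inequality (7) is trivial if $\zeta^d>1/n$. We therefore assume $\zeta^d\le1/n$, which implies $d\ge16$.

For a set $H$ of pairs, let $V(H)$ be the set of their endpoints. For a set $R$ of nodes, let $W_R$ be the data on pairs inside $R$. Every function of $W$ has an orthogonal (Efron–Stein) decomposition $g=\sum_Hg_H$. The term $g_H$ depends only on the entries in $H$ and has mean zero in each of them. We have

$$\mathbb E[g\mid W_R]=\sum_{V(H)\subseteq R}g_H.$$

Say that $g$ has *order* at most $d$ if $g_H=0$ whenever $|V(H)|>d$. Equivalently, $g$ is a sum of functions of $W_R$ with $|R|\le d$. A product of two such functions has order at most $2d$.

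#### 3.2.2 Step 1: Bounded Dual Certificates

For a set $S$ of nodes with indicator vector $x$, let $Y^S$ be obtained from $Y^*$ by making $S$ a new cluster. Let $\mathcal X$ be the set of cross pairs, so $|\mathcal X|\ge n^2/4$. Write $D_i=\sum_{j\sim i}W_{ij}$, and $x_e=x_ix_j$ for $e=\{i,j\}$. The gain of $Y^S$ over $Y^*$ is

$$g_W(S):=f_W(Y^S)-f_W(Y^*)=\sum_{e\in\mathcal X}W_ex_e-\sum_iD_ix_i+2\sum_{e\notin\mathcal X}W_ex_e.\tag{8}$$

Let $\mathcal G$ be the set of $W$ on which the relaxation succeeds. We claim that there are matrices $A(W)$ and $B_S$, of dimension at most $N$, with

$$\operatorname{tr}\big(A(W)B_S\big)=-\mathbf 1_{\mathcal G}(W)\,g_W(S),\qquad0\preceq A(W)\preceq I,\qquad B_S\succeq0,\qquad\operatorname{tr}B_S\le Nn^2.\tag{9}$$

This is the standard factorization and rescaling (Briët, Dadush and Pokutta, 2015). We recall the argument.

After passing to the smallest face of the cone that contains $\mathcal S$, we may assume that $\mathcal S$ has a positive definite point. For $W\in\mathcal G$, strong duality then gives $A(W)\succeq0$ with $f_W(Y^*)-\ell_W(Z)=\operatorname{tr}(A(W)Z)$ on $\mathcal S$. Put $A(W)=0$ outside $\mathcal G$, and $B_S=Z^{Y^S}$.

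Compress all these matrices to the span of the ranges of the $A(W)$. Let $\bar A$ maximize the determinant over the convex hull of the $A(W)$. First-order optimality gives $\operatorname{tr}(\bar A^{-1}A(W))\le N$. Now replace $A(W)$ by $\bar A^{-1/2}A(W)\bar A^{-1/2}/N$, and $B_S$ by $N\bar A^{1/2}B_S\bar A^{1/2}$. Since $|g_W(S)|\le n^2$, this yields (9).

#### 3.2.3 Step 2: The Decoy

For $w\in\{0,\pm1\}$, let

$$L(w)=(1-\theta)\,e^J(\alpha/\beta)^{w/2}+\frac\theta\beta\,\mathbf 1\{w=1\}.$$

This is a probability density relative to the law of a cross entry. It mixes a point mass at $1$ with the law that gives mass $e^J\sqrt{\alpha\beta}$ to each of $\pm1$. The densities of these two components have $L^2$ norms $\beta^{-1/2}$ and $e^J$. Hence, for $e\in\mathcal X$,

$$\mathbb E[W_eL(W_e)]=\theta,\qquad\mathbb E|W_eL(W_e)|\le3\theta\zeta^{-2},\qquad\kappa:=\mathbb EL(W_e)^2\le(e^J+\zeta)^2\le e^{2(J+\zeta)}.$$

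The middle bound uses $e^J\le1/\zeta$, which follows from $d\ge1$. The choice of $d$ also gives $\kappa^{2d}\le\zeta^{-2}$.

For $H\subseteq\mathcal X$, put $\psi_H=\prod_{e\in H}(L(W_e)-1)$. These functions are orthogonal, and $\|\psi_H\|_2^2=(\kappa-1)^{|H|}$. The density of the data with a decoy at $S$ is

$$L_S=\prod_{e\in\mathcal X,\ e\subseteq S}L(W_e)=\sum_{V(H)\subseteq S}\psi_H\ \ge0.$$

Let $\tilde L_S$ be the part of this sum with $|V(H)|\le2d$. It is the orthogonal projection of $L_S$ onto the functions of order at most $2d$.

We need one counting bound. Let $|U|\le2$ and $1\le v\le2d$. Choosing the $v$ new nodes first and then the pairs gives

$$\sum_{H:\ |V(H)\setminus U|=v}\|\psi_H\|_2^2\le n^v\kappa^{\binom{v+2}2}\le n^v\kappa^{2dv}\le(n\zeta^{-2})^v.\tag{10}$$

Now let $S$ contain each node independently with probability $\pi$, independently of $W$. Define

$$\Xi=\mathbb E\big[\mathbf 1_{\mathcal G}(W)\,\tilde L_S(W)\,g_W(S)\big].$$

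#### 3.2.4 Step 3: The Decoy Appears to Win

For $|U|\le2$, let

$$m_U(W)=\mathbb E_S[x_U\tilde L_S]=\pi^{|U|}\sum_{|V(H)|\le2d}\pi^{|V(H)\setminus U|}\psi_H.$$

To compute $\Xi$, we substitute $m_U$ for $x_U$ in (8) and integrate over $\mathcal G$. By (10), the terms of the last sum with $|V(H)\setminus U|=v\ge1$ have total squared norm at most $\zeta^{10v}$. We compare each contribution with $\Xi_0=\pi^2|\mathcal X|\theta$.

*Cross pairs.* Fix $e\in\mathcal X$. Every $H$ with $|V(H)\setminus e|\le2d-2$ occurs in the sum, and this family is closed under adding or deleting $e$. Hence

$$m_e=\pi^2\big(L(W_e)(1+X_e)+X_e'\big),$$

where $X_e$ does not depend on $W_e$, and

$$\|X_e\|_2\le2\zeta^5,\qquad\|X'_e\|_2\le2\zeta^{5(2d-1)}\le2/n.$$

By independence, $\mathbb E|W_eL(W_e)X_e|\le6\theta\zeta^3$. By (6), $\zeta\theta\ge n^{-1/2}$, so $\mathbb E|W_eX_e'|\le2\zeta\theta$. Together these terms contribute $O(\zeta)\Xi_0$.

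The sum $\sum_{e\in\mathcal X}W_eL(W_e)$ has mean $|\mathcal X|\theta$ and variance at most $|\mathcal X|\kappa$. Its contribution is therefore at least

$$\pi^2\Big(\mathbb P(\mathcal G)\,|\mathcal X|\theta-\sqrt{|\mathcal X|\kappa}\Big)\ge\big(\tfrac12-O(\zeta)\big)\Xi_0,$$

because $\sqrt\kappa\le1/\zeta$ and $\sqrt{|\mathcal X|}\,\theta\ge\zeta^{-7}/2$.

*Nodes and inner pairs.* If $U$ is a node or an inner pair, only $H=\emptyset$ has $V(H)\subseteq U$. So $\|m_U\|_2\le2\pi^{|U|}$.

By (6), $\|D_i\|_2\le K\mu+\sqrt{Kp_0}\le2K\mu$. The node terms thus contribute at most $4n\pi K\mu\le16\zeta\,\Xi_0$ in absolute value.

For an inner pair $e$, the function $m_e$ depends only on cross entries, so it is independent of $W_e$. These terms contribute at most $2nKp_0\pi^2$ in absolute value. This is $O(\zeta)\Xi_0$, since $Kp_0\le\zeta^{16}n\beta\le\zeta n\theta$.

Finally, (6) gives $n\pi\ge1$ and $n\pi\theta\ge1/\zeta$, so $\Xi_0\ge1/(4\zeta)$. Altogether,

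$$\Xi\ge\big(\tfrac12-O(\zeta)\big)\Xi_0\ge1.\tag{11}$$

#### 3.2.5 Step 4: A Small Certificate Cannot Exclude the Decoy

Let $\rho=\zeta^3$ and $k=\lceil d\log(1/\zeta)\rceil$. Since $d\le\log(1/\zeta)/(2\zeta)$, we have $4k\rho\le\zeta$. Generate $S$ in two stages. First keep each node with probability $\rho$, obtaining a set $R$. Then keep each node of $R$ with probability $\pi/\rho=\zeta^3/\sqrt n$.

Lemma 11 provides matrix functions $Q_R(W)\succeq0$ of order at most $2d$. Each entry of

$$\mathcal E_R=Q_R-\mathbb E[A\mid W_R]$$

has $L^2$ norm, over $R$ and $W$, at most $12N\zeta^{d/16}$.

The function $\tilde L_S$ depends only on $W_R$. So (9) gives

$$\Xi=-\mathbb E\big[\tilde L_S\operatorname{tr}(Q_RB_S)\big]+\mathbb E\operatorname{tr}(\mathcal E_R\Lambda_R),\qquad\Lambda_R=\mathbb E_S[\tilde L_SB_S\mid R].$$

In the first expectation we may replace $\tilde L_S$ by $L_S$, because $Q_R$ has order at most $2d$. That expectation is then nonnegative, since $L_S\ge0$ and $Q_R,B_S\succeq0$.

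In any entry of $\Lambda_R$, the coefficient of $\psi_H$ is at most $Nn^2(\pi/\rho)^{|V(H)|}$ in absolute value. By (10) with $U=\emptyset$, the entry has $L^2$ norm at most $Nn^2(\sum_{v\ge0}\zeta^{4v})^{1/2}\le2Nn^2$. Applying Cauchy–Schwarz to each of the $N^2$ entries gives

$$\Xi\le24N^4n^2\zeta^{d/16}.$$

With (11), this proves (7) and hence Theorem 6. ∎

## 4. Conclusion

Unless both noise and missing pairs are polynomially rare, the basic program has the best threshold of any polynomial-size semidefinite relaxation of disagreement minimization, up to subpolynomial factors. Below that threshold, the required size is governed by the Chernoff information of a single pair. At low noise, the barrier applies to certifying the optimum, while finding it can remain easy.

Two quantitative gaps remain. The exponents in Corollary 7 match only for $K_0\le n^{\epsilon/8}$, and Theorem 8 falls short of $K_1$ by a factor $\sqrt\tau$ and treats only $p_0$ bounded below. The unconditional bound does not cover programs that change the objective, use data-dependent constraints, or rely on rounding.

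## Appendix A. Technical Lemmas

**Lemma 10.** If $K\ge C(1+K_0)$, then (E1)–(E3) hold with high probability.

*Proof.* We first find $u>0$ such that, for every pair $e$,

$$u\mu\ge cJ,\qquad\mathbb E\,e^{\pm u(W_e-\mathbb EW_e)}\le e^{u\mu/100}.\tag{12}$$

If $J\le1000$, take $u=\mu/(100p_0)$. The expectation is at most $1+u^2p_0=1+u\mu/100$, and (3) gives $u\mu\ge cJ$.

If $J>1000$, take $u=J/4$. The entry takes its most likely value except with probability $h=1-\alpha\le e^{-J}$, and $\mu\ge1-2h\ge1/2$. The expectation is at most $e^{2hu}+he^{2u}\le3\le e^{u\mu/100}$.

*(E1).* Fix a cluster and work on the space of vectors on it that sum to zero. For an inner pair $e=\{i,j\}$, let $P_e$ be the projection onto $\mathbf e_i-\mathbf e_j$, so that $\sum_eP_e=(K/2)I$. Put $X_e=(\mu/2-W_e)P_e$. Tropp (2012, Theorem 3.6) shows that independent symmetric random matrices satisfy

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_eX_e\Big)\ge0\Big]\le\operatorname{tr}\exp\Big(\sum_e\log\mathbb Ee^{uX_e}\Big).$$

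Here $\log\mathbb Ee^{uX_e}=(\log\mathbb Ee^{u(\mu/2-W_e)})P_e$. By (12), the right side is at most $Ke^{-0.24u\mu K}$. So with high probability $\sum_eX_e\preceq0$ in every cluster. Since $\langle P_e,Y\rangle=1-Y_{ij}$, this gives (E1).

*(E2).* By (12), a row average of $W^\times$ in a block lies within $0.1\mu$ of $-\mu$, except with probability $2e^{-0.09u\mu K}$. Take a union bound over at most $n^2$ such averages. Every cross entry of $\overline{W^\times}$ is then at most $(-0.9-0.9+1.1)\mu$.

*(E3).* Let $\Pi w=w$ and $\|w\|_0=b\le2t$. Then $w^\top W^\times w$ has mean zero, and it is twice a signed sum of at most $tb$ centered entries. By (12), it exceeds $\mu tb/20$ with probability at most $e^{-0.015u\mu tb}$. There are at most $(2n)^b$ such vectors, and $tJ\ge C\log n$. A union bound over $w$ and $b$ finishes the proof. ∎

**Lemma 11 (Approximation on a random set of nodes).** Let $A(W)$ be an $N\times N$ symmetric matrix function with $0\preceq A\preceq I$. Let $k,d\ge1$ be integers, and let $\rho>0$ satisfy $4k\rho\le216^{-4}$. Let $R$ contain each node independently with probability $\rho$. Then there are matrix functions $Q_R(W)$ of order at most $2d$, positive semidefinite at every $W$, such that each entry of $\mathbb E[A\mid W_R]-Q_R$ has $L^2$ norm, over $R$ and $W$, at most

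$$4^{-k}+11N(4k\rho)^{d/16}.$$

*Proof.* Let $\gamma=1-1/(2k)$, so $\gamma^k\ge1/2$. Give the nodes independent uniform labels in $[0,1]$. Let $R_j$ be the set of nodes with label at most $\gamma^j$, and let $R\subseteq R_k$ be the set with label at most $\rho$. Conditional expectations given part of $W$ are taken with the labels fixed.

*An expansion into squares.* Define

$$A_0=A,\qquad F_j=\mathbb E[A_j\mid W_{R_{j+1}}],\qquad A_{j+1}=4(F_j-F_j^2).$$

The map $x\mapsto4x(1-x)$ preserves $[0,1]$, so all these matrices lie between $0$ and $I$. Iterating $F_j=F_j^2+A_{j+1}/4$ gives

$$\mathbb E[A\mid W_R]=\sum_{j<k}4^{-j}\,\mathbb E[F_j^2\mid W_R]+4^{-k}\,\mathbb E[A_k\mid W_R].\tag{13}$$

Let $G_j$ be the sum of the components $(F_j)_H$ with $|V(H)\cap R|\le d$, and put

$$Q=\sum_{j<k}4^{-j}\,\mathbb E[G_j^2\mid W_R].$$

Each $G_j$ is symmetric. Once the entries outside $W_R$ are fixed, it has order at most $d$. So $Q$ is positive semidefinite and has order at most $2d$.

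*The truncation error in $L^2$.* Fix $j$ and an entry $g$ of $A_j$. Consider the random polynomial

$$\phi(x)=\sum_{V(H)\subseteq R_{j+1}}x^{|V(H)\cap R|}g_H=\sum_i\phi_ix^i.$$

The corresponding entry of $F_j-G_j$ is $\sum_{i>d}\phi_i$.

For $x\in[0,1]$, the value $\phi(x)$ is an average of conditional expectations $\mathbb E[g\mid W_{R'}]$. Here $R'$ is obtained from $R_{j+1}$ by deleting each node of $R$ with probability $1-x$. Hence $|\phi|\le1$ on $[0,1]$.

Let $Z=(4k\rho)^{-1/2}\ge216^2$. Condition on $R_1,\dots,R_j$. This determines the function $g$, whose components satisfy $V(H)\subseteq R_j$. Independently, each node of $R_j$ lies in $R_{j+1}$ with probability $\gamma$, and in $R$ with probability at most $2\rho$. Since $\gamma+2\rho Z^2=1$, orthogonality gives

$$\sum_iZ^{2i}\,\mathbb E\phi_i^2\le\mathbb E\sum_H(\gamma+2\rho Z^2)^{|V(H)|}\|g_H\|_2^2\le1.$$

Thus $\|\phi_i\|_2\le Z^{-i}$, with norms now taken over both the labels and $W$. In particular, $\Sigma=\sum_i|\phi_i|(Z/2)^i$ has $\|\Sigma\|_2\le2$.

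*The truncation error in $L^4$.* A polynomial of degree $l$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^l\le6^l$ on the unit circle, by the Bernstein–Walsh inequality. Its coefficients are therefore at most $6^l$ in absolute value.

Given $i$, let $l\ge i$ be least with $\Sigma\le(Z/2)^{l+1}$. Then $\sum_{m>l}|\phi_m|\le1$. So the truncation of $\phi$ at degree $l$ is bounded by $2$ on $[0,1]$, and $|\phi_i|\le2\cdot6^l$. If $l>i$, minimality gives $\Sigma>(Z/2)^l\ge216^l$. In all cases,

$$|\phi_i|\le2\max\{6^i,\Sigma^{1/3}\},\qquad\text{so}\qquad\|\phi_i\|_6\le5\cdot6^i.$$

By Cauchy–Schwarz,

$$\mathbb E\phi_i^4\le\|\phi_i\|_2\|\phi_i\|_6^3\le125(216/Z)^i\le125Z^{-i/2}.$$

Summing over $i>d$, every entry of $\Delta_j=F_j-G_j$ has $L^4$ norm at most $2Z^{-d/8}$.

*Conclusion.* We have $F_j^2-G_j^2=F_j\Delta_j+\Delta_jF_j-\Delta_j^2$, and the entries of $F_j$ are bounded by $1$. So every entry of $F_j^2-G_j^2$ has $L^2$ norm at most $8NZ^{-d/8}$. Inserting this in (13) gives the stated bound for $Q$. Finally, let $Q_R$ be the average of $Q$ over the labels, given $R$. This preserves positivity and order, and it does not increase the error. ∎

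## Appendix B. Proof of Theorem 8

We may assume $\epsilon<1/2$. We are given a graph $G$, drawn from $G(n,q)$ either with or without a planted clique $S$ of size $s=\lceil n^{1/2-\epsilon/2}\rceil$.

Add edges to $G$ independently to raise its density from $q$ to $1-\alpha$. Draw $Y^*$ at random, and draw the inner entries of $W$ from the model. For a cross pair that is not an edge of $G$, set $W_e=-1$. For every other cross pair, independently set $W_e=1$ with probability $\beta/(1-\alpha)$, and $W_e=0$ otherwise. Run the certifying algorithm on $W$, and answer "no clique" exactly when it returns $Y^*$.

Without a clique, $W$ follows Definition 1. By Theorem 3, $Y^*$ is the unique optimum with high probability. So we answer "no clique" with probability at least $1/2-o(1)$.

Now suppose there is a clique. With high probability no planted cluster contains more than $0.6s$ of its nodes, so $S$ contains at least $s^2/5$ cross pairs. None of them equals $-1$, and each independently equals $1$ with probability at least $\beta$. As in (6), $K\mu\ge1$ and $Kp_0\le(K\mu)^2$. The hypothesis on $K$ gives

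$$s\beta\ge\sqrt q\,n^{\epsilon/2}K\mu.$$

By a Chernoff bound, the cross pairs contribute at least $\beta s^2/10$ to $g_W(S)$ with high probability.

The remaining part of $g_W(S)$ is minus the sum of the inner entries with exactly one endpoint in $S$. That sum has mean at most $sK\mu$ and variance at most $s(K\mu)^2$. By Chebyshev's inequality, it is at most $2sK\mu=o(\beta s^2)$ with high probability.

Hence $g_W(S)>0$ with high probability. Then $Y^*$ is not optimal, and a certifying algorithm cannot return it. The test has advantage at least $1/2-o(1)$, contrary to the conjecture. ∎
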